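# On the optimal aggregation of bagged M-estimators with a massive dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagging averages $K$ M-estimators computed on subsamples of size $n$, drawn with replacement from $N$ observations. Because of its bias, the average needs $n\gtrsim\sqrt N$ to be root-$N$ consistent in general. We ask what can be recovered from the same $K$ estimates and the indices that were drawn, with no further access to the data or the loss. We consider smooth losses with strongly convex risk, fixed dimension $p$, and $n\ge N^{1/4}$. The overlaps between subsamples turn out to identify the leading bias. For $p\ge2$, the minimax squared error rate over all aggregation rules is
$$\frac1N+\frac1{nK}+\min\Big\{\frac1{n^2},\frac{N}{nK^2}\Big\}.$$
Hence, for $n=o(\sqrt N)$, uniform root-$N$ consistency is possible if and only if $K\gtrsim N/\sqrt n$. For $p=1$, triple overlaps lower this threshold to $N/n^{2/3}$, which is also sharp. The indices are essential: for $p\ge2$ and $K\le N/\log^3N$, no rule that uses only the values of the estimates improves on the minimax rate of simple averaging.

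## 1. INTRODUCTION

When a dataset is too large for memory, a convenient strategy is to fit the model on many small random subsamples and average the fits. Gao, Zhang and Wang (2023) studied this bagging estimator for smooth M-estimation. They showed that it is as efficient as the whole sample estimator when $nK\gg N$ and $n\gg\sqrt N$. The second requirement comes from a bias of order $1/n$, which averaging leaves untouched. They named other aggregation strategies as a topic for further study.

Existing remedies fall into two main groups. The first group evaluates derivatives of the loss. Examples are the analytic corrections of Zou et al. (2021) and the one-step estimator of Huang and Huo (2019). The second group computes additional estimates at other sample sizes, as in the resampling correction of Zhang, Duchi and Wainwright (2013) and the jackknife of Wu, Zhu and Wang (2023). Both groups require the subsample computation to return more than its minimizer.

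A finished bagging run, however, already contains more than its $K$ minimizers. The random seed determines which observations went into which subsample, and the subsamples overlap. This raises a question with no counterpart for disjoint data splits. *Can the overlaps remove the bias, and how many subsamples does this take?*

Several lines of work are close to this question. For disjoint splits, Liu and Ihler (2014) bounded the accuracy of arbitrary combinations of a fixed number of local maximum likelihood estimates. Shamir, Srebro and Zhang (2014) gave lower bounds for one-shot averaging. For bagging, covariances between the fits and the in-bag counts are used to estimate variances (Efron, 2014; Wager, Hastie and Efron, 2014). We borrow that device, together with the idea of removing its Monte Carlo bias. Our scalar correction is a form of the classical relation between bias, skewness and acceleration behind BCa intervals (Efron, 1987; Efron and Narasimhan, 2020). Those intervals use the whole sample estimate, which is unavailable here. More recently, RoyChowdhury and Lam (2026) obtained computationally light intervals for bagging, but their target is the mean of a subsample estimate, bias included. We know of no earlier result on the best accuracy attainable from overlapping subsample estimates.

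We answer the question for smooth losses with strongly convex risk and $n\ge N^{1/4}$. First, we express the leading bias through moments that the overlaps can estimate, which gives explicit corrected estimators. Second, we prove matching lower bounds for all aggregation rules. They show that scalar and vector parameters have different thresholds. Third, for vector parameters and $K\le N/\log^3N$, we show that discarding the indices destroys the improvement.

Section 2 presents the estimators and the theorems. Section 3 gives two examples, and Section 4 discusses limitations. The proofs are in the Appendices.

## 2. THE METHODOLOGY

### 2.1 Model and notations

Let $Z_1,\dots,Z_N$ be independent with law $P$, and let $\ell(\theta;z)$ be a loss on $\Theta\subset\mathbb R^p$. Write $\theta_0$ for the minimizer of $E\ell(\theta;Z)$, and $\hat\theta$ for the minimizer of $\sum_i\ell(\theta;Z_i)$. Put $H=E\ddot\ell(\theta_0;Z)$, $V=\operatorname{var}\dot\ell(\theta_0;Z)$ and $\Sigma=H^{-1}VH^{-1}$.

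The subsamples $\mathcal S_1,\dots,\mathcal S_K$ each consist of $n$ independent uniform draws from $\{1,\dots,N\}$. Let $\hat\theta^{(k)}$ minimize the total loss on $\mathcal S_k$, with ties broken by a fixed measurable rule. The bagging estimator is $\hat\theta_{\rm BAG}=K^{-1}\sum_k\hat\theta^{(k)}$. Let $A_{ki}$ be the number of times that $i$ occurs in $\mathcal S_k$, and put $\tilde A_{ki}=A_{ki}-n/N$.

An **aggregation rule** is a measurable function of $(\hat\theta^{(k)},\mathcal S_k)_{k\le K}$. It is **value-only** if it ignores the $\mathcal S_k$. Means, medians and trimmed means are value-only.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm. Fix $p$ and a constant $\Lambda$ that is sufficiently large in terms of $p$. Let $\mathcal F$ be the class of problems $(\Theta,\ell,P)$ that satisfy the following conditions.

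**(C1) (Parameter Space)** $\Theta$ is compact and convex, has diameter at most $\Lambda$, and contains the ball of radius $1/\Lambda$ around $\theta_0$.

**(C2) (Convexity)** $E\ddot\ell(\theta;Z)\succeq I/\Lambda$ for all $\theta\in\Theta$.

**(C3) (Gradient)** $V\succeq I/\Lambda$.

**(C4) (Smoothness)** $\ell(\cdot;z)$ is five times continuously differentiable, and $M(z)=\max_{1\le j\le5}\sup_\Theta|\nabla^j\ell(\theta;z)|$ satisfies $\|M(Z)\|_{32}\le\Lambda$.

These conditions cover linear, logistic and Poisson regression with Gaussian covariates on a compact parameter set. Condition (C4) asks for more smoothness than Gao et al. (2023) do. Condition (C2) concerns the risk, whereas they assume that each individual loss is convex. We return to this difference after Corollary 1.

Limits are taken as $N\to\infty$, with $n$ and $K$ depending on $N$. Constants $c,C$ depend only on $(p,\Lambda)$, and the symbols $O_p$ and $o_p$ are uniform over $\mathcal F$.

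### 2.2 Statistical properties of the overlap-corrected estimators

Let $T$ be the M-estimator based on $n$ independent observations from $P$. Put
$$\mu=ET,\qquad Y=T-\mu,\qquad S=\operatorname{var}T,\qquad D=Y^\top S^{-1}Y-p.$$
For a symmetric statistic $F$ of these observations, let $F_{(1)}(z)=E(F\mid Z_1=z)-EF$. Its centered Hájek projection is $\Pi F=\sum_{m\le n}F_{(1)}(Z_m)$.

**Lemma 1.** *Assume (C1)–(C4). As $n\to\infty$, uniformly over $\mathcal F$,*
$$\mu-\theta_0=\tfrac12\{E(DY)-E(\Pi D\,\Pi Y)\}+O(n^{-2}).\tag{2.1}$$
*If $p=1$, then also*
$$\mu-\theta_0=\frac{EY^3-E(\Pi Y)^3}{6S}+O(n^{-2}).\tag{2.2}$$

The lemma is proved in Appendix A. The loss does not appear in either formula. In each, the first moment depends only on the distribution of one estimate. The second describes two or three estimates that share an observation.

To estimate these moments, define
$$\hat Y_k=\hat\theta^{(k)}-\hat\theta_{\rm BAG},\qquad \hat S=\frac1K\sum_k\hat Y_k\hat Y_k^\top,\qquad \hat D_k=\hat Y_k^\top\hat S^{-1}\hat Y_k-p.$$
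The centered pair and triple overlaps are $O_{kl}=\sum_i\tilde A_{ki}\tilde A_{li}$ and $O_{klm}=\sum_i\tilde A_{ki}\tilde A_{li}\tilde A_{mi}$. Set
$$\hat\theta_{\rm PAIR}=\hat\theta_{\rm BAG}-\frac12\Big\{\frac1K\sum_k\hat D_k\hat Y_k-\frac{N}{nK(K-1)}\sum_{k\ne l}O_{kl}\hat D_k\hat Y_l\Big\},$$
and, for $p=1$,
$$\hat\theta_{\rm TRI}=\hat\theta_{\rm BAG}-\frac1{6\hat S}\Big\{\frac1K\sum_k\hat Y_k^3-\frac{N^2}{n^2K(K-1)(K-2)}\sum_{k,l,m\ \rm distinct}O_{klm}\hat Y_k\hat Y_l\hat Y_m\Big\}.$$
If $\hat S$ is singular, no correction is made. Neither estimator has a tuning parameter. By summing over $i$ last, both can be computed in $O(nK+N)$ operations.

**Theorem 1.** *Assume (C1)–(C4) and $n,K\to\infty$. Then $n\hat S-\Sigma=o_p(1)$ and*
$$\hat\theta_{\rm PAIR}-\hat\theta=O_p\Big(\frac1{\sqrt{nK}}+\frac{\sqrt N}{K\sqrt n}+\frac1{n^2}\Big).$$
*If $p=1$, then*
$$\hat\theta_{\rm TRI}-\hat\theta=O_p\Big(\frac1{\sqrt{nK}}+\frac{N}{nK^{3/2}}+\frac1{n^2}\Big).$$

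The proof is in Appendix B. If $n\gg N^{1/4}$ and $K\gg N/\sqrt n$, the theorem gives $\sqrt N(\hat\theta_{\rm PAIR}-\theta_0)\to_d\mathcal N(0,\Sigma)$ for each problem in $\mathcal F$. For $\hat\theta_{\rm TRI}$, the requirement on $K$ is only $K\gg N/n^{2/3}$. In both cases, the variance estimator $\{(nK)^{-1}+N^{-1}\}n\hat S$ of Gao et al. (2023) yields asymptotically valid intervals around the corrected estimate.

### 2.3 Optimality

We call $r_N$ the **minimax rate** for a family of rules if two things hold. Some rule $\tilde\theta$ in the family has $\tilde\theta-\theta_0=O_p(r_N)$. Moreover, for some $c>0$ and all large $N$, every rule in the family has
$$\sup_{\mathcal F}P(|\tilde\theta-\theta_0|\ge cr_N)\ge1/4.$$

**Theorem 2.** *Let $p\ge2$ and $n\ge N^{1/4}$. The minimax rate over $\mathcal F$ for all aggregation rules is given by*
$$r_N^2=\frac1N+\frac1{nK}+\min\Big\{\frac1{n^2},\frac N{nK^2}\Big\}.$$
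*It is attained by $\hat\theta_{\rm BAG}$ when $K^2\le nN$, and by $\hat\theta_{\rm PAIR}$ otherwise.*

The proof is in Appendix C. It uses a flow of the plane that preserves the Gaussian distribution but moves the origin. The flow changes $\theta_0$ while leaving the law of a single estimate essentially unchanged. The change can then be detected only through the dependence between estimates. The next theorem shows that this requires the indices.

**Theorem 3.** *Let $p\ge2$, $n\ge N^{1/4}$ and $K\le N/\log^3N$. The minimax rate over $\mathcal F$ for value-only rules is given by $r_N^2=N^{-1}+(nK)^{-1}+n^{-2}$. It is attained by $\hat\theta_{\rm BAG}$.*

The proof is in Appendix D. No such flow exists on the line, and the answer for a scalar parameter is different.

**Theorem 4.** *Let $p=1$, $n\ge N^{1/4}$ and $nK\ge N$. The minimax rate over $\mathcal F$ for all aggregation rules is given by*
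$$r_N^2=\frac1N+\frac1{n^2}\min\Big\{1,\frac{N^2}{K^3}\Big\}.$$
*It is attained by $\hat\theta_{\rm BAG}$ when $K^3\le N^2$, and by $\hat\theta_{\rm TRI}$ otherwise.*

The proof is in Appendix E. Theorems 2 and 4 determine the number of subsamples that is needed.

**Corollary 1.** *Let $N^{1/4}\le n=o(\sqrt N)$. An aggregation rule that is root-$N$ consistent uniformly over $\mathcal F$ exists if and only if $K\gtrsim N/\sqrt n$ when $p\ge2$, and if and only if $K\gtrsim N/n^{2/3}$ when $p=1$.*

For $p=1$ and $nK<N$, apply Theorem 4 with $\lceil N/n\rceil$ subsamples, since a rule may ignore extra subsamples.

The lower bounds depend little on our choice of (C2). The losses used for Theorem 4 are convex for every observation. If individual convexity is added to the definition of $\mathcal F$, the lower bounds of Theorems 2 and 3 hold with $n^{-2}$ replaced by $(n^2\log N)^{-1}$. This is shown at the end of Appendix D.

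## 3. EXAMPLES

**Example 1. (Exponential Rate)** Let $Z$ be standard exponential, $\ell(\theta;z)=z\theta-\log\theta$ and $\Theta=[1/2,2]$. Apart from an exponentially rare truncation, $T=1/\bar Z$, whose bias is asymptotic to $1/n$. Here $S\sim1/n$, $EY^3\sim4/n^2$ and $E(\Pi Y)^3\sim-2/n^2$. Formula (2.2) returns $(4+2)/(6n)=1/n$. The skewness of the estimates alone would account for only two thirds of the bias.

**Example 2. (Cube-Root Subsamples)** Let $n\asymp N^{1/3}$ and $p\ge2$. With $K\asymp N^{0.9}$, every value-only rule has worst-case error at least of order $N^{-1/3}$. From the same fits, $\hat\theta_{\rm PAIR}$ reproduces $\hat\theta$ up to $o_p(N^{-1/2})$. The threshold for root-$N$ consistency is $K\asymp N^{5/6}$, and it drops to $N^{7/9}$ for a scalar parameter.

## 4. CONCLUDING REMARKS

The requirement $n\gtrsim\sqrt N$ can be removed without changing the subsample fits, provided that the indices are kept and $K$ is large enough. In the range $N^{1/4}\le n=o(\sqrt N)$, we have determined the exact order of $K$ that this takes.

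Three limitations remain. First, the thresholds exceed the order $N/n$ needed to control the variance. When derivatives or additional fits are available, the methods cited in Section 1 can therefore be cheaper. Second, for $n<N^{1/4}$ the next bias term matters, and we do not know the optimal rate. Third, the results are asymptotic, and we have not studied finite-sample performance.

## APPENDIX A: PROOF OF LEMMA 1

Bars denote averages over the $n$ observations. The symbol $O_q(a)$ denotes a random quantity whose $L^q$ norm is at most $Ca$.

**Step 1 (Expansion).** Let $H_j=E\nabla^j\ell(\theta_0;Z)$, $\xi_j(z)=\nabla^j\ell(\theta_0;z)-H_j$ and $\varepsilon=\sum_{j\le4}|\bar\xi_j|$. Rosenthal's inequality gives $\|\varepsilon\|_{32}\le Cn^{-1/2}$.

Let $\mathcal E$ be the event that $\varepsilon\le c$, that $\bar M\le\Lambda+1$, and that the empirical Hessian is at least $I/(2\Lambda)$ throughout $\Theta$. The empirical Hessian is $\bar M$-Lipschitz. Rosenthal's and Markov's inequalities, applied on a finite net of $\Theta$, therefore give $P(\mathcal E^c)\le Cn^{-16}$.

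On $\mathcal E$, strong convexity shows that $\delta=T-\theta_0$ satisfies $|\delta|\le2\Lambda\varepsilon$. Thus $T$ is an interior point, and
$$0=\bar\xi_1+(H+\bar\xi_2)\delta+\tfrac12(H_3+\bar\xi_3)[\delta,\delta]+\tfrac16H_4[\delta,\delta,\delta]+O(\varepsilon^4).$$
Solve this by successive substitution, and use the boundedness of $\Theta$ on $\mathcal E^c$. The remainder is at most $C(\varepsilon^4+1_{\mathcal E^c})$, so
$$T-\theta_0=L+W+W_3+O_8(n^{-2}).\tag{A.1}$$
Here $L=\bar\psi$ and $W=\bar B\bar\psi$, with the centered functions
$$\psi=-H^{-1}\xi_1,\qquad B=-H^{-1}\{\xi_2+\tfrac12H_3[\psi,\cdot]\}.$$
The term $W_3$ is a homogeneous cubic polynomial in the $\bar\xi_j$ with bounded coefficients. The three terms in (A.1) are $O_8(n^{-1/2})$, $O_8(n^{-1})$ and $O_8(n^{-3/2})$.

For centered functions $f_j$ with bounded fifth moments, expanding the product gives
$$E(\bar f_1\cdots\bar f_r)=O(n^{-\lceil r/2\rceil}),\qquad r\le5,\tag{A.2}$$
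because terms in which an index occurs only once vanish. With $b=E(B\psi)$, it follows that
$$\mu-\theta_0=b/n+O(n^{-2}),\qquad S=\Sigma/n+O(n^{-2}).\tag{A.3}$$
Since $Y=L+O_8(n^{-1})$, we also have
$$\|Y\|_8\le Cn^{-1/2},\qquad\|Y_{(1)}\|_8\le Cn^{-1}.\tag{A.4}$$

**Step 2 (The projection).** Every symmetric scalar statistic satisfies
$$\|\Pi F\|_4\le C\|F\|_4.\tag{A.5}$$
Indeed, with $f=F_{(1)}$, we have $E(\Pi F)^4\le nEf^4+3(nEf^2)^2$ and $nEf^2\le EF^2$. Hölder's inequality and the von Bahr–Esseen inequality with exponent $4/3$ give
$$nEf^4=E\Big[F\sum_m\{f^3(Z_m)-Ef^3\}\Big]\le C\|F\|_4(nEf^4)^{3/4}.$$
This proves (A.5).

**Step 3 (The identities).** Write $F^\perp=F-EF-\Pi F$. The map $F\mapsto F^\perp$ is an orthogonal projection in $L^2$. For centered $f$ and $g$,
$$(\bar f\bar g)^\perp=\frac1{n^2}\sum_{m\ne m'}f(Z_m)g(Z_{m'})=\bar f\bar g-\frac{E(fg)}n-\frac{\overline{fg-E(fg)}}n.\tag{A.6}$$
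Put $W_0=W-b/n$. For coordinates $j,j'$, expansion (A.1) gives
$$Y^\perp=W^\perp+W_3^\perp+O_4(n^{-2}),\qquad Y_jY_{j'}=L_jL_{j'}+L_jW_{0j'}+W_{0j}L_{j'}+O_2(n^{-2}).$$
Hence, up to $O(n^{-3})$, the expectation $E(Y_jY_{j'}Y^\perp)$ equals
$$E(L_jL_{j'}W^\perp)+E\{(L_jL_{j'})^\perp W_3\}+E\{(L_jW_{0j'}+W_{0j}L_{j'})W^\perp\}.$$
By (A.6), the last two terms are combinations of expectations of three kinds: five centered averages, $n^{-1}$ times three or four averages, and $n^{-2}$ times at most three averages. Each is $O(n^{-3})$ by (A.2).

The first form in (A.6) gives
$$E(L^\top\Sigma^{-1}L\;W^\perp)=\frac{2(n-1)}{n^3}E\{\psi(Z_1)^\top\Sigma^{-1}\psi(Z_2)\,B(Z_1)\psi(Z_2)\}=\frac{2(n-1)}{n^3}\,b.$$
Since $S^{-1}=n\Sigma^{-1}+O(1)$ and $EY^\perp=0$, we obtain $E(DY^\perp)=2b/n+O(n^{-2})$. Also $E(DY^\perp)=E(DY)-E(\Pi D\,\Pi Y)$. Together with (A.3), this proves (2.1).

For $p=1$,
$$EY^3-E(\Pi Y)^3=3E(Y^2Y^\perp)-3E\{Y(Y^\perp)^2\}+E(Y^\perp)^3.$$
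The last term is $O(n^{-3})$, because $\|Y^\perp\|_4\le C/n$. Next, $E\{Y(Y^\perp)^2\}=E\{L(W^\perp)^2\}+O(n^{-3})$, which is $O(n^{-3})$ by (A.6) and (A.2). Finally, $E(Y^2Y^\perp)=S\,E(DY^\perp)$. Division by $6S$ proves (2.2). ∎

## APPENDIX B: PROOF OF THEOREM 1

**Step 1 (Conditioning).** Let $P_N$ be the empirical distribution. Step 1 of Appendix A, applied with sample size $N$, gives $\hat\theta-\theta_0=O_p(N^{-1/2})$ and a lower bound for the empirical Hessian. By (C4), the empirical versions of $H$ and $V$ at $\hat\theta$ are consistent. Markov's inequality controls the empirical mean of $M^{32}$.

Thus, for each $\epsilon>0$, there is a $\Lambda'$ such that $(\Theta,\ell,P_N)$ satisfies (C1)–(C4) with constant $\Lambda'$, with probability at least $1-\epsilon$ for large $N$. We condition on such a dataset for the rest of this appendix. The subsamples are then independent samples from $P_N$, so Appendix A applies with $\theta_0$ replaced by $\hat\theta$. The quantities $\mu,S,Y,D,\Pi$ now refer to $P_N$.

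Let $X=S^{-1/2}Y$, and let $X_k$ be its value on $\mathcal S_k$. By (A.3) and (A.4), $\|X\|_8\le C$ and $\|X_{(1)}\|_8\le Cn^{-1/2}$. The sample mean and covariance of the $X_k$ are within $O_p(K^{-1/2})$ of $0$ and $I$. This proves $n\hat S-\Sigma=o_p(1)$. It also gives, for any $K\ge1$,
$$\hat\theta_{\rm BAG}=\mu+O_p\{(nK)^{-1/2}\}=\hat\theta+O_p\{(nK)^{-1/2}+n^{-1}\}.\tag{B.1}$$

**Step 2 (Moments of the counts).** Let $I_1,\dots,I_n$ be the draws in $\mathcal S_1$, and let $F$ be a symmetric function of them. Then
$$E(\tilde A_{1i}F)=(n/N)F_{(1)}(i).\tag{B.2}$$
Define $\mathcal M_F(i,j)=E(\tilde A_{1i}\tilde A_{1j}F)$, $\check F(i)=E(F\mid I_1=i)$ and $J=I-N^{-1}\mathbf 1\mathbf 1^\top$. The centered count vector is $\sum_mJe_{I_m}$, so
$$\mathcal M_F=\frac nNJ\operatorname{diag}(\check F)J+\frac{n(n-1)}{N^2}F_{(2)}.$$
Here $F_{(2)}$ is the second Hoeffding kernel of $F$, written as an $N\times N$ matrix. Orthogonality of the Hoeffding decomposition gives $|F_{(2)}|^2\le N^2\|F\|_2^2/\binom n2$. Expanding $J$ gives $|J\operatorname{diag}(\check F)J-\operatorname{diag}(\check F)|\le3\|F\|_2$. Therefore
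$$\mathcal M_F=(n/N)\{\operatorname{diag}(\check F)+\mathcal R_F\},\qquad|\mathcal R_F|\le5\|F\|_2.$$
For $r=2,3$, and for any function $w$ on $\{1,\dots,N\}$ with norms taken under the uniform law, it follows that
$$\sum_{i,j}|\mathcal M_F(i,j)|^r\le\frac{Cn^r}{N^{r-1}}\|F\|_r^r,\qquad\sum_{i,j}\mathcal M_F(i,j)^2w(i)^2\le\frac{Cn^2}N\|F\|_4^2\|w\|_4^2.\tag{B.3}$$
The second bound uses $\max_iw(i)^2\le N\|w\|_2^2$.

We also use Hoeffding's variance bound. A U-statistic of fixed order, with kernel $h$ and based on $K$ independent subsamples, has variance at most
$$C\sum_{\mathcal J\ne\emptyset}K^{-|\mathcal J|}\,\big\|E(h\mid\mathcal S_k,\,k\in\mathcal J)\big\|_2^2.\tag{B.4}$$

**Step 3 (Pairs).** Let $f$ and $g$ be monomials in $X$ of degree at most two and one, respectively. Consider the U-statistic $U_2(f,g)$ with kernel $h=(N/n)O_{12}f(X_1)g(X_2)$.

By (B.2), $Eh=E(\Pi f\,\Pi g)$. The conditional expectations of $h$ given one subsample are $f\,\Pi g$ and $g\,\Pi f$, which are bounded in $L^2$ by (A.5). By (B.3),
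$$Eh^2=\frac{N^2}{n^2}\sum_{i,j}\mathcal M_{f^2}(i,j)\mathcal M_{g^2}(i,j)\le CN.$$
Hence (B.4) gives
$$U_2(f,g)=E(\Pi f\,\Pi g)+O_p(\delta_2),\qquad\delta_2=K^{-1/2}+\sqrt N/K.$$
Also, $K^{-1}\sum_kf(X_k)g(X_k)=E(fg)+O_p(K^{-1/2})$. All these expectations are bounded.

The quantities $\hat D_k$ and $S^{-1/2}\hat Y_k$ are polynomials in $X_k$ with random coefficients that do not depend on $k$. These coefficients are within $O_p(K^{-1/2})$ of those of $|X_k|^2-p$ and $X_k$. Bilinearity and (B.1) now give
$$\hat\theta_{\rm PAIR}=\mu-\tfrac12\{E(DY)-E(\Pi D\,\Pi Y)\}+O_p(n^{-1/2}\delta_2).$$
The first claim follows from (2.1).

**Step 4 (Triples).** Let $p=1$ and $f,g,q\in\{1,X\}$. Consider the kernel $h=(N/n)^2O_{123}f(X_1)g(X_2)q(X_3)$. By (B.2),
$$Eh=E(\Pi f\,\Pi g\,\Pi q),\qquad E(h\mid\mathcal S_1)=f(X_1)\sum_i\tilde A_{1i}\,g_{(1)}(i)q_{(1)}(i),$$
$$E(h\mid\mathcal S_1,\mathcal S_2)=\frac Nnf(X_1)g(X_2)\sum_i\tilde A_{1i}\tilde A_{2i}\,q_{(1)}(i).$$
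The first conditional expectation has $L^2$ norm at most $Cn\|f\|_4\|g_{(1)}\|_8\|q_{(1)}\|_8\le C$. By Cauchy–Schwarz and (B.3), the second has second moment
$$\frac{N^2}{n^2}\sum_{i,j}\mathcal M_{f^2}(i,j)\mathcal M_{g^2}(i,j)\,q_{(1)}(i)q_{(1)}(j)\le\frac{CN}n.$$
By Hölder's inequality and (B.3),
$$Eh^2=\frac{N^4}{n^4}\sum_{i,j}\mathcal M_{f^2}(i,j)\mathcal M_{g^2}(i,j)\mathcal M_{q^2}(i,j)\le\frac{CN^2}n.$$
The variance of the U-statistic is therefore at most
$$C\Big(\frac1K+\frac N{nK^2}+\frac{N^2}{nK^3}\Big)\le C\delta_3^2,\qquad\delta_3=\frac1{\sqrt K}+\frac N{\sqrt n\,K^{3/2}}.$$
As in Step 3, multilinearity accounts for the estimated mean and variance. We obtain
$$\hat\theta_{\rm TRI}=\mu-\frac{EY^3-E(\Pi Y)^3}{6S}+O_p(n^{-1/2}\delta_3).$$
The second claim follows from (2.2). ∎

## APPENDIX C: PROOF OF THEOREM 2

**Step 1 (Reductions).** The upper bounds in Theorems 2–4 follow from Theorem 1, (B.1) and $n^{-2}\le N^{-1/2}$.

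For the lower bounds, we use Le Cam's two-point argument. Suppose that two problems in $\mathcal F$ have parameters at distance $\Delta$, and that the laws of the input to the rule are within total variation distance $1/2$. Then every rule errs by at least $\Delta/2$, with probability at least $1/4$, in one of the two problems.

First take $\Theta$ to be the unit ball, $\ell=|z-\theta|^2/2$ and $Z\sim\mathcal N(\theta_0,I)$. Given the indices, at most $N\wedge nK$ observations are used. Comparing $\theta_0=0$ with $\theta_0=(N\wedge nK)^{-1/2}e_1$, Pinsker's inequality gives the terms $N^{-1}+(nK)^{-1}$.

If $n>\sqrt N$, the remaining term in each of Theorems 2–4 is $O(N^{-1})$. The same holds in Theorems 2 and 4 if $K>N/\log^3N$. From now on, we may therefore assume
$$N^{1/4}\le n\le\sqrt N,\qquad K\le N/\log^3N.\tag{C.1}$$

**Step 2 (The design).** Let $a_i\in\mathbb R^K$ be the $i$th column of $A/\sqrt n$. Put $R=AA^\top/n=\sum_ia_ia_i^\top$ and $d_k=R_{kk}-1$. All entries of $R-I$ are nonnegative.

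**Lemma 2.** *Under (C.1), $E|R-I|^2\le3K^2/N$ and $E|d|^2\le3K/N$. With probability tending to one, $R\succeq I/2$ and, for all $k$ and $i$,*
$$A_{ki}\le4,\qquad|a_i|\le1,\qquad|(R-I)e_k|\le1.$$

*Proof.* For $k\ne l$, the variable $nR_{kl}$ counts coincidences between $\mathcal S_k$ and $\mathcal S_l$. The variable $nd_k/2$ counts coinciding pairs within $\mathcal S_k$. The coincidence indicators are pairwise independent with mean $1/N$, so
$$ER_{kl}=\frac nN,\quad\operatorname{var}R_{kl}\le\frac1N,\quad Ed_k=\frac{n-1}N,\quad\operatorname{var}d_k\le\frac2N.\tag{C.2}$$
This gives the two expectation bounds.

Next, $P(\max A_{ki}\ge5)\le KN(n/N)^5\to0$. The number of repeated draws within $\mathcal S_k$ is stochastically dominated by $\mathrm{Bin}(n,n/N)$. So is the number of draws of $\mathcal S_l$ that fall in $\mathcal S_k$. This binomial law has mean at most one, so it reaches $m$ with probability at most $1/m!$. By a union bound, all entries of $R-I$ are at most $4\log N/n$ with probability tending to one.

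By Chernoff's bound, all column sums of $A$ are at most $\kappa=C(nK/N+\log N)$ with probability tending to one. Then the row sums of $R$ are at most $\kappa$. Hence $|a_i|^2\le4\kappa/n\to0$ and $|(R-I)e_k|^2\le4\kappa\log N/n\to0$.

For the eigenvalue bound, we use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). For independent centered $m_1\times m_2$ matrices $X_j$ with $\|X_j\|\le L$, it states that
$$E\Big\|\sum_jX_j\Big\|\le\sqrt{2v\log(m_1+m_2)}+\tfrac13L\log(m_1+m_2),$$
where $v=\max\{\|\sum_jEX_jX_j^\top\|,\|\sum_jEX_j^\top X_j\|\}$.

Write $\tilde A=AJ$ as a sum over the $nK$ draws. Then $v\le n$ and $L\le1$, so $E\|\tilde A\|\le C\sqrt{n\log N}$.

Now fix a set of rows $\mathcal T$, and condition on the block $Q=\tilde A_{\mathcal T^c}$. The matrix $\tilde A_{\mathcal T}Q^\top$ is a sum of independent centered terms $e_k(Qe_i)^\top$, one for each draw $i$ in each $\mathcal S_k$ with $k\in\mathcal T$. Here $v\le nK\|Q\|^2/N$ and $L\le\|Q\|$. Consequently,
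$$E\|\tilde A_{\mathcal T}\tilde A_{\mathcal T^c}^\top\|\le C\Big(\sqrt{nK\log N/N}+\log N\Big)\sqrt{n\log N}=o(n).$$
The off-diagonal part of $\tilde A\tilde A^\top$ is four times the average of its $(\mathcal T,\mathcal T^c)$ block over all subsets $\mathcal T$. Its norm is therefore $o_p(n)$. The diagonal entries are at least $n-n^2/N\ge n-1$, and $AA^\top\succeq\tilde A\tilde A^\top$. This proves the lemma. ∎

Call $A$ **good** if it has the high-probability properties in Lemma 2, together with $|R-I|^2\le CK^2/N$ and $|d|^2\le CK/N$. For a suitable $C$, this has probability at least $0.99$ for large $N$.

**Step 3 (The two problems).** On $\mathbb R^p$, define the vector field
$$v(u)=(u_2^2-1,\,-u_1u_2,\,0,\dots,0)^\top.$$
It satisfies $u^\top v(u)=\operatorname{div}v(u)=-u_1$. Its flow $G_s$ exists for all $s$, because $|u|$ changes at speed at most one. Also $G_s(0)=-se_1$.

Put $g_t(x)=n^{-1/2}G_{t/\sqrt n}(\sqrt n\,x)$. This is the flow of $(x_2^2-1/n,\,-x_1x_2,\,0,\dots,0)^\top$, and it changes $|x|$ by at most $|t|/n$. Let $\Theta$ be the closed unit ball. By smooth dependence of flows on parameters, $g_{-t}$ is within $C|t|$ of the identity in $C^5(\Theta)$, uniformly in $n$ and $|t|\le1$.

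Take
$$Z\sim\mathcal N(0,I_p),\qquad\ell_t(\theta;z)=\tfrac12|z-g_{-t}(\theta)|^2.$$
For $0\le t\le c$, this problem belongs to $\mathcal F$, and $\theta_0=g_t(0)=-(t/n)e_1$.

Let $u_k=n^{-1/2}\sum_iA_{ki}Z_i$. Whenever $|u_k|\le\sqrt n/2$, the subsample loss has the unique minimizer
$$\hat\theta^{(k)}=n^{-1/2}G_s(u_k),\qquad s=t/\sqrt n.\tag{C.3}$$
By Lemma 2 and Gaussian tail bounds, this holds for all $k$ with probability tending to one. Given $A$, the array $(u_1,\dots,u_K)$ has law $\gamma_R=\mathcal N(0,R\otimes I_p)$. For a law $\nu$ of such arrays, write $G_s\nu$ for its image when $G_s$ is applied to each $u_k$.

**Step 4 (The information bound).** Let $\circ$ denote the entrywise product.

**Lemma 3.** *Let $R$ be any positive definite matrix, $d_k=R_{kk}-1$ and $\Omega=R^{-1}(R-I)^2$. Then $\mathrm{TV}(\gamma_R,G_s\gamma_R)\le|s|\,\mathcal I(R)^{1/2}$, where*
$$\mathcal I(R)=(2|d|^2+6\|R\circ R\|)\operatorname{tr}\Omega+2|d|^2\|R\|+2\sum_{k,l}R_{kl}(R-I)_{kl}^2.$$

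*Proof.* Let $\Phi$ be smooth and compactly supported, with $|\Phi|\le1$, and put $\phi=\Phi\circ G_s$. The flow property and Gaussian integration by parts give
$$\frac d{ds}E\phi(u)=\sum_kE\{v(u_k)^\top\nabla_k\phi(u)\}=E\{\phi(u)\,\Xi\},$$
where
$$\Xi=\sum_k\Big\{v(u_k)^\top\sum_l(R^{-1})_{kl}u_l-\operatorname{div}v(u_k)\Big\}.$$
It suffices to show that $E\Xi^2\le\mathcal I(R)$.

Let $\xi,\eta\in\mathbb R^K$ collect the first and second coordinates of the $u_k$. They are independent with law $\mathcal N(0,R)$. With $B=R^{-1}-I$, the identity $\operatorname{div}v(u)=u^\top v(u)$ gives
$$\Xi=(\eta\circ\eta-\mathbf 1)^\top B\xi-\xi^\top(\eta\circ B\eta).$$
Note that $BRB=\Omega$ and $RB=I-R$. By Isserlis' formula, the second moments of the two terms are
$$d^\top\Omega d+2\operatorname{tr}\{\Omega(R\circ R)\}\quad\text{and}\quad d^\top Rd+\operatorname{tr}\{\Omega(R\circ R)\}+\sum_{k,l}R_{kl}(R-I)_{kl}^2.$$
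Since $\Omega\succeq0$, twice their sum is at most $\mathcal I(R)$. ∎

For a good design, we have
$$\|R\circ R\|\le\max_k|Re_k|^2\le4,\qquad\operatorname{tr}\Omega\le2|R-I|^2,\qquad\|R\|\le2K,\qquad R_{kl}\le2.$$
Hence $\mathcal I(R)\le CK^2/N$. Choose $t=c\min\{1,\sqrt{nN}/K\}$ with $c$ small. By Lemma 3, the total variation distance for each good design is at most $1/4$.

The indices have the same law in both problems. By (C.3), the joint laws of indices and estimates under $\ell_0$ and $\ell_t$ are within $1/4+0.01+o(1)$. The parameters differ by $t/n$, which gives the remaining term of the lower bound. ∎

## APPENDIX D: PROOF OF THEOREM 3

Assume (C.1), and use the problems $\ell_0$ and $\ell_t$ of Appendix C with a small fixed $t>0$. Let $\nu$ be the unconditional law of $(u_1,\dots,u_K)$. By (C.3), it suffices to show that $\mathrm{TV}(\nu,G_s\nu)\to0$ for $s=t/\sqrt n$.

Put $\bar R=I+(n/N)\mathbf 1\mathbf 1^\top$. For this matrix,
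$$|d|^2=Kn^2/N^2\le1,\qquad\|\bar R\circ\bar R\|\le4,\qquad\operatorname{tr}\Omega\le nK/N.$$
The last two terms of $\mathcal I(\bar R)$ are also at most $CnK/N$. Lemma 3 therefore gives $\mathrm{TV}(\gamma_{\bar R},G_s\gamma_{\bar R})\le C\sqrt{K/N}\to0$. By the triangle inequality, it remains to prove
$$\mathrm{TV}(\nu,\gamma_{\bar R})\to0.\tag{D.1}$$

**Step 1 (Smoothing).** Add $N^{-1/2}\zeta_k$ to $u_k$, where the $\zeta_k$ are independent standard normal vectors. If $R\succeq I/2$, the Kullback–Leibler divergence of $\gamma_{R+I/N}$ from $\gamma_R$ is at most $pK/N^2$. By Lemma 2, the noise changes $\nu$ by $o(1)$ in total variation.

The noisy vectors equal $\sqrt n\,\bar Z_N+w_k$, where $\bar Z_N$ is the whole sample mean and
$$w_k=n^{-1/2}\sum_i\tilde A_{ki}Z_i+N^{-1/2}\zeta_k.$$
Given the data, the $w_k$ are independent with a common density $q$. Replacing them by independent standard normal vectors, with density $\varphi$, produces exactly $\gamma_{\bar R}$. Let $h^2=\int(\sqrt q-\sqrt\varphi)^2$. By subadditivity of squared Hellinger distance, the replacement costs at most $(K\,Eh^2)^{1/2}$. Thus (D.1) follows from
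$$Eh^2\le C/N.\tag{D.2}$$

**Step 2 (Proof of (D.2)).** Let $\mathbb B$ be the centered ball of radius $\log N$. Bound $(\sqrt q-\sqrt\varphi)^2$ by $(q-\varphi)^2/\varphi$ on $\mathbb B$, and by $q+\varphi$ elsewhere. This gives
$$h^2\le\int_{\mathbb B}\frac{q^2}\varphi-1+3\int_{\mathbb B^c}q.\tag{D.3}$$
The quantity $Eq(y)^2$ is the joint density of $(w_1,w_2)$ at $(y,y)$. Given $A$, this pair is centered Gaussian with covariance
$$\begin{pmatrix}1+\alpha_1&\rho\\ \rho&1+\alpha_2\end{pmatrix}\otimes I_p\succeq I/N,\qquad\alpha_k=d_k-\frac{n-1}N,\quad\rho=R_{12}-\frac nN.$$
By (C.2), the variables $\alpha_1,\alpha_2,\rho$ are centered and have second moments at most $2/N$.

Let $\mathcal G$ be the event that all three have absolute value at most $1/4$. Outside $\mathcal G$, the $2n$ draws contain at least $n/8$ coinciding pairs, and hence at least $m=\lceil\sqrt{n/8}\rceil$ repeats of earlier draws. For large $N$,
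$$P(\mathcal G^c)\le\binom{2n}m(2n/N)^m\le4^m/m!\le e^{-\sqrt n}.$$
The conditional density is always at most $N^p$. Thus $\mathcal G^c$ contributes at most $N^pe^{\log^2N-\sqrt n}=o(1/N)$ to $E\int_{\mathbb B}q^2/\varphi$.

On $\mathcal G$, integrate the conditional density at $(y,y)$ against $1/\varphi(y)$ over all of $\mathbb R^p$. This Gaussian integral equals
$$\{(1-\rho)^2-\alpha_1\alpha_2\}^{-p/2}\le1+p\rho+C(\rho^2+\alpha_1^2+\alpha_2^2).$$
Since $E\rho=0$, we have $|E(\rho1_{\mathcal G})|\le\|\rho\|_2P(\mathcal G^c)^{1/2}=o(1/N)$. Hence $E\int_{\mathbb B}q^2/\varphi\le1+C/N$.

Finally, $E\int_{\mathbb B^c}q=P(|w_1|>\log N)=o(1/N)$, by the Gaussian tail bound on $\mathcal G$. Substitution in (D.3) proves (D.2), and hence the theorem. ∎

**Individually convex losses.** The Hessian of $\ell_t(\cdot;z)$ is $I+O\{t(1+|z|)\}$ on $\Theta$. In Appendices C and D, restrict $t$ further to $t\le c/\sqrt{\log N}$, and condition $Z$ on $|Z|\le2\sqrt{\log N}$. Every individual loss is then convex. By symmetry, $\theta_0$ is unchanged. The law of the whole sample changes by $o(1)$ in total variation. This proves the assertion after Corollary 1.

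## APPENDIX E: PROOF OF THEOREM 4

Assume (C.1) and $nK\ge N$. Put $\Gamma^2=K^3/N^2$, so that
$$K/n^2\le K^2/(nN)\le\Gamma^2.\tag{E.1}$$
We must prove a lower bound of order $n^{-1}\min\{1,\Gamma^{-1}\}$. The construction adds skewness to the observations and cancels its effect on a single estimate by changing the loss.

**Step 1 (The problems).** For $0\le t\le1/2$, let
$$Z=\sqrt{1-t}\,\zeta+\pi_t-t,$$
where $\zeta$ is standard normal and $\pi_t$ is an independent Poisson variable with mean $t$. Put $s=t/(6\sqrt n)$ and $\beta=\sqrt n\tanh s\in[t/7,t/6]$. On $\Theta=[-1,1]$, take
$$\ell_t(\theta;z)=\int_0^\theta\frac{x-\beta/n}{1-\beta x}\,dx-z\theta.$$
Each loss is strongly convex, the problem belongs to $\mathcal F$, and $\theta_0=\beta/n$.

In this appendix, let $G_s(x)=(x+\tanh s)/(1+x\tanh s)$. This is the flow of the vector field $1-x^2$ on the projective line. Put $u=\sum_ia_iZ_i\in\mathbb R^K$. Whenever $|u_k|\le\sqrt n/2$, we have $\hat\theta^{(k)}=n^{-1/2}G_s(u_k)$. For good designs, Bernstein's inequality shows that this holds for all $k$ with probability tending to one, uniformly in $t$.

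Let $\nu_t$ be the conditional law of $(G_s(u_k))_{k\le K}$ given $A$. We shall prove that, on a set of designs of probability at least $0.98$,
$$\mathrm{TV}(\nu_0,\nu_t)\le Ct\Gamma.\tag{E.2}$$
The choice $t=c\min\{1,\Gamma^{-1}\}$ and the two-point argument then finish the proof.

**Step 2 (Tensor bounds).** Define $F_2=R-I$ and $F_r=\sum_ia_i^{\otimes r}$ for $r\ge3$. Write $F_r[k]$ for the slice with first index $k$, and put $\Delta=n^{-1/2}\sum_ke_k^{\otimes3}$. We claim that, with probability at least $0.98$, the design is good and
$$|F_3-\Delta|\le C\Gamma,\qquad\sup_{r\ge4}|F_r|\le C\Gamma,\qquad\sup_{r\ge2}\frac{|F_r|}{\sqrt n}\le C\Gamma,\qquad\sup_{r\ge2,\;k}|F_r[k]|\le2.\tag{E.3}$$

Let $r\in\{3,4\}$, and consider an entry of $F_r$ with exactly $j\ge2$ distinct indices $k_1,\dots,k_j$. For a good design, it is at most $Cn^{-r/2}\sum_iA_{k_1i}\cdots A_{k_ji}$. Independence of the rows gives
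$$E\Big(\sum_iA_{k_1i}\cdots A_{k_ji}\Big)^2\le N(2n/N)^j+N^2(n/N)^{2j}\le CN(n/N)^j.$$
There are at most $CK^j$ such entries. Since $nK\ge N$, their expected sum of squares on the good event is at most
$$Cn^{-r}N(nK/N)^j\le CN(K/N)^r\le C\Gamma^2.$$

The diagonal entries of $F_4$ are at most $64/n$. Those of $F_3-\Delta$ lie in $[0,5d_k/\sqrt n]$, because $x^3-x\le5(x^2-x)$ for integers $0\le x\le4$. By (E.1) and Markov's inequality, $|F_3-\Delta|+|F_4|\le C\Gamma$ with the stated probability.

For a good design, $0\le a_i^\top a_{i'}\le1$. Hence $|F_r|^2=\sum_{i,i'}(a_i^\top a_{i'})^r\le|F_4|^2$ for $r\ge4$. The third bound in (E.3) follows from $|F_2|^2\le CK^2/N$, $|\Delta|^2=K/n$ and (E.1). Finally, $|F_2[k]|\le1$, and for $r\ge3$,
$$|F_r[k]|^2=\sum_{i,i'}a_{ik}a_{i'k}(a_i^\top a_{i'})^{r-1}\le\sum_{i,i'}a_{ik}a_{i'k}\,a_i^\top a_{i'}=|Re_k|^2\le4.$$
This proves (E.3). Fix such a design from now on.

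**Step 3 (Differentiating the law).** The vector $u$ has a Schwartz density $\rho_t$. Its cumulant generating function is
$$\Psi(z)=\tfrac12z^\top Rz+tF(z),\qquad F(z)=\sum_{r\ge3}\frac{\langle F_r,z^{\otimes r}\rangle}{r!}.$$
The function $F$ is a finite sum of polynomials and exponentials $e^{a_i^\top z}$. For a finite sum $m$ of polynomials times exponentials, define $m(-\nabla)$ by interpreting $e^{-a^\top\nabla}$ as translation by $a$. Taking Fourier transforms shows that
$$\partial_t\rho_t=F(-\nabla)\rho_t,\qquad u_k^2\rho_t=\{(\partial_k\Psi)^2+\partial_k^2\Psi\}(-\nabla)\rho_t.$$

Let $\Phi$ be smooth and compactly supported, with $|\Phi|\le1$. Put $\phi(u)=\Phi(G_s(u_1),\dots,G_s(u_K))$. This function is smooth on the compact product of projective lines, and $\partial_s\phi=\sum_k(1-u_k^2)\partial_k\phi$. Differentiation under the integral and integration by parts give
$$\frac d{dt}\int\Phi\,d\nu_t=\int\phi\;m_t(-\nabla)\rho_t\,du,\tag{E.4}$$
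where
$$m_t(z)=F(z)+\frac1{6\sqrt n}\sum_kz_k\{1-(\partial_k\Psi)^2-\partial_k^2\Psi\}.$$

For a power series $m(z)=\sum_r\langle m^{(r)},z^{\otimes r}\rangle$ with symmetric coefficients, define the norm
$$[m]=\sum_r2^r\sqrt{r!}\,|m^{(r)}|.$$
The Gaussian component of $u$ has covariance $(1-t)R\succeq I/4$. Hence $\rho_t$ is the convolution of the $\mathcal N(0,I/4)$ density $\gamma$ with a probability measure. Cauchy–Schwarz and the norm formula for Hermite polynomials give
$$\|\langle m^{(r)},\nabla^r\rangle\gamma\|_{L^1}\le2^r\sqrt{r!}\,|m^{(r)}|.$$
The same bound shows that the Taylor series of translates of $\gamma$ and of its derivatives converge in $L^1$. Therefore (E.4) is at most $[m_t]$ in absolute value.

**Step 4 (The cancellation).** Write $\partial_k\Psi=z_k+h_k$, where
$$h_k(z)=\sum_{r\ge2}\frac{t_r}{(r-1)!}\langle F_r[k],z^{\otimes(r-1)}\rangle,\qquad t_2=1,\quad t_r=t\ \ (r\ge3).$$
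Then
$$m_t=\Big\{F-\frac1{6\sqrt n}\sum_kz_k^3\Big\}-\frac1{6\sqrt n}\sum_k\big(2z_k^2h_k+z_k\partial_kh_k+z_kh_k^2\big).$$
The cubic coefficient of the expression in braces is $(F_3-\Delta)/6$. By (E.3), that expression has norm at most $C\Gamma+C\Gamma\sum_{r\ge4}2^r/\sqrt{r!}\le C\Gamma$.

For the other terms, note that symmetrizing a tensor does not increase its Euclidean norm.

- In $\sum_kz_k^2h_k$, the term indexed by $r$ has degree $r+1$ and coefficient norm at most $|F_r|/(r-1)!$.
- In $\sum_kz_k\partial_kh_k$, it has degree $r-1$ and coefficient norm at most $|F_r|/(r-2)!$.
- In $\sum_kz_kh_k^2$, the term indexed by $(r,r')$ has degree $r+r'-1$ and coefficient norm at most $|F_r|\max_k|F_{r'}[k]|/\{(r-1)!\,(r'-1)!\}$.

Since $(r+r')!\le2^{r+r'}r!\,r'!$, the factorial factors are summable against the weights in $[\cdot]$. By (E.3), the three sums have total norm at most $C\sup_r|F_r|\le C\sqrt n\,\Gamma$.

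Hence $[m_t]\le C\Gamma$ uniformly in $0\le t\le1/2$. Integrating (E.4) over $t$ and taking the supremum over $\Phi$ proves (E.2), and hence the theorem. ∎
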